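# When does internal stability imply external stability in set optimization?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether external and internal stability of a sequence of set optimization problems imply each other, when both are understood in the decision space and must persist under the addition of continuous maps to the objectives. The feasible set is compact, and the objectives are lower semicontinuous with respect to a solid pointed cone, with compact values in a fixed compact subset of a Banach space. For compact-valued perturbations and a convex-valued limit map, internal stability implies external stability for every sequence if and only if the values of the limit map have no nontrivial common Minkowski summand. The implication always holds if the objectives and perturbations are all single-valued, or all convex-valued. The reverse implication fails already for two criteria. Without any convexity, the two properties together, under compact-valued perturbations, are equivalent to an order version of gamma convergence up to translations. No convergence of objective values is assumed.

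*2020 Mathematics Subject Classification.* 49J53, 90C31, 49K40, 52A07.

*Key words and phrases.* Set optimization, external and internal stability, Painlevé–Kuratowski convergence, Γ-convergence, Minkowski summand.

## 1. Introduction

Stability theory for set optimization has two halves. External stability says that limits of solutions of approximating problems solve the original problem. Internal stability says that every solution of the original problem can be approximated, up to equivalence. These notions were introduced by Gutiérrez et al. [7] as counterparts of upper and lower Painlevé–Kuratowski convergence.

In vector optimization, convergence of solution sets was obtained from variational convergence of the data by Huang [10] and by Oppezzi and Rossi [15]. For the set criterion, perturbations of the feasible set were treated in [7, 11]. Karuna and Lalitha [12] perturbed the objective map and derived both kinds of stability from a notion of gamma convergence, together with compactness and domination assumptions. Later work covers other order relations and ordering sets [1, 2, 16]. Larrouy [13] studied both kinds of stability under cone versions of gamma convergence. All these results pass from convergence of the data to convergence of solutions.

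Converse results are classical for scalar problems. Gamma convergence can be recovered from perturbed minimum values [5, Chapter 9] or from level sets [4]. For convex functions, Attouch's theorem [3] recovers it from proximal mappings and a normalization. We know of no corresponding result for efficient solution sets that uses no objective values, and of no result deriving one half of stability from the other.

Here we ask whether one half implies the other. For a single sequence of problems there is no reason why it should. However, the convergence and compactness hypotheses of [12] are preserved when the same continuous compact-valued map is added to all objectives. It is therefore natural to ask the question for stability that persists under such additions.

Let $F_n$ be the approximating maps and $F$ the limit map. Under the compactness and semicontinuity assumption (A) of Section 2, we prove the following for stability in the decision space under all continuous compact-valued perturbations.

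- If all objectives are convex-valued, external stability means that the minimal limiting values of $F_n$ have the form $F+C$, with sets $C$ independent of the decision (Theorem 4.2).
- If $F$ is convex-valued, internal stability means that $F_n+C_n$ gamma converges to $F$ for some compact convex sets $C_n$ (Theorem 5.2).
- Without convexity, both properties together mean that $F_n+c_n$ gamma converges to $F$ for some vectors $c_n$ (Theorem 6.1).
- If $F$ is convex-valued, internal stability implies external stability for every sequence exactly when the values of $F$ have no nontrivial common summand (Theorem 6.2).

Gamma convergence is meant here in the order sense of Definition 3.1. We also show that internal stability implies external stability when the objectives and perturbations are all single-valued (Theorem 5.3) or all convex-valued (Theorem 6.3).

Section 2 contains the definitions and two lemmas used to construct perturbations. Section 3 deals with convergence of set-valued maps. External and internal stability are characterized in Sections 4 and 5 and compared in Section 6. Section 7 concludes the paper.

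## 2. Preliminaries

Let $S$ be a compact metric space with at least two points and $Y\ne\{0\}$ a real Banach space. Let $K\subseteq Y$ be a closed convex pointed cone with nonempty interior, and fix $e\in\operatorname{int}K$.

We denote by $\mathcal P$, $\mathcal P_c$ and $\mathcal P_1$ the families of nonempty compact sets, nonempty compact convex sets and singletons in $Y$, with the Hausdorff metric. The letter $\mathcal D$ stands for any one of these families. The space $C(S,\mathcal D)$ of continuous maps is complete in the uniform metric.

For $A,B\in\mathcal P$, the lower set order relations are
$$A\preceq B\iff B\subseteq A+K,\qquad A\prec B\iff B\subseteq A+\operatorname{int}K.$$
We write $A\sim B$ if $A\preceq B\preceq A$.

The set $\Delta=\{\ell\in Y^*:\ell\ge0\text{ on }K,\ \ell(e)=1\}$ is weak\* compact and separates the points of $Y$. Put
$$\xi(y)=\max_{\ell\in\Delta}\ell(y),\qquad \delta(A,B)=\max_{b\in B}\min_{a\in A}\xi(a-b),\qquad \sigma_A(\ell)=\min_{a\in A}\ell(a).$$
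The function $\delta$ is the usual Gerstewitz scalarization for sets; see [8]. It is Lipschitz on $\mathcal P\times\mathcal P$. The following elementary properties are used throughout:
$$A\preceq B\iff\delta(A,B)\le0,\qquad A\prec B\iff\delta(A,B)<0,\qquad\delta(A,A)=0,$$
$$\delta(A+te,B)=\delta(A,B-te)=\delta(A,B)+t,$$
$$\delta(A,C)\le\delta(A,B)+\delta(B,C),\qquad\delta(A+P,B+P)\le\delta(A,B).$$
The last inequality is an equality if $P$ is a singleton. Moreover, $\sigma_{A+B}=\sigma_A+\sigma_B$, and the separation theorem gives
$$\delta(A,B)\ge\sup_\Delta(\sigma_A-\sigma_B),\quad\text{with equality if $A$ is convex.}\tag{2.1}$$

Consider the problem of minimizing $H:S\to\mathcal P$. A point $x$ is *$l$-efficient* if $H(u)\preceq H(x)$ implies $H(x)\preceq H(u)$. It is *$l$-weak efficient* if no $u$ satisfies $H(u)\prec H(x)$. The corresponding solution sets satisfy $\operatorname{Eff}(H)\subseteq\operatorname{WEff}(H)$.

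We call $H$ *$K$-lower semicontinuous* if $\limsup\delta(H(x),H(x_n))\le0$ whenever $x_n\to x$. In that case $\delta(H(\cdot),R)$ is lower semicontinuous and $\delta(R,H(\cdot))$ is upper semicontinuous for each $R\in\mathcal P$. Also, $H+G$ is $K$-lower semicontinuous for each continuous $G$. Since the sets $\{u:H(u)\preceq H(x)\}$ are compact, Zorn's lemma gives the *domination property* (cf. [9]): for every $x$ there is $u\in\operatorname{Eff}(H)$ with $H(u)\preceq H(x)$.

Throughout the paper we make the following assumption. Its compactness part is that of [12, Theorems 5.4 and 6.6].

**(A)** The maps $F,F_n:S\to\mathcal P$ are $K$-lower semicontinuous, and all their values lie in one compact set $M\subseteq Y$.

We write $\operatorname{Ls}$ and $\operatorname{Li}$ for the upper and lower Painlevé–Kuratowski limits.

**Definition 2.1.** A sequence $\{H_n\}$ is said to be

(a) *externally stable at $H$* if $\operatorname{Ls}\operatorname{WEff}(H_n)\subseteq\operatorname{WEff}(H)$;

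(b) *internally stable at $H$* if, for every $x\in\operatorname{Eff}(H)$ and every subsequence $\{n_k\}$, there is $u\in\operatorname{Ls}\operatorname{Eff}(H_{n_k})$ with $H(u)\sim H(x)$.

The sequence $\{F_n\}$ is *$\mathcal D$-externally* (*$\mathcal D$-internally*) *stable at $F$* if $\{F_n+G\}$ is externally (internally) stable at $F+G$ for every $G\in C(S,\mathcal D)$.

Properties (a) and (b) are the conclusions of [12, Theorems 5.4 and 6.6], taken along all subsequences, with the convergence of the image sets omitted.

The next lemma localizes a problem near finitely many points.

**Lemma 2.1.** *Let $N\subseteq S$ be finite, $x\in N$, and $P_t\in\mathcal D$ for $t\in N$.*

(i) *There is $G_0\in C(S,\mathcal D)$ with $G_0(t)=P_t$ for $t\in N$.*

(ii) *If $\psi:S\to\mathbb R$ is lower semicontinuous and positive on $N\setminus\{x\}$, and $U$ is an open neighbourhood of $x$, then $\inf_{S\setminus U}(\psi+\lambda\operatorname{dist}(\cdot,N))>0$ for large $\lambda$.*

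*Proof.* For (i), take $G_0(s)=\sum_{t\in N}\varphi_t(s)P_t$, where $\varphi_t$ is continuous, equals $1$ at $t$ and vanishes on $N\setminus\{t\}$. For (ii), note that $\psi$ is bounded below. For small $\eta>0$, the compact set $\{s\notin U:\psi(s)\le\eta\}$ misses $N$, so it has positive distance from $N$. □

When using this lemma we write $G_\lambda=G_0+\lambda\operatorname{dist}(\cdot,N)e$.

The second lemma adapts the duality between Minkowski addition and subtraction by complementation; see [14].

**Lemma 2.2.** *For $R\in\mathcal P$, $w\in Y$ and $\varepsilon>0$, there is $P\in\mathcal P$ with $\delta(R+P,\{w\})\ge\varepsilon$ and the following property. If $A,B\in\mathcal P$ are subsets of $M$ and $B+P\not\preceq A$, then some $z\in A$ satisfies*
$$\sigma_R(\ell)-\sigma_B(\ell)\le\ell(w-z)+\varepsilon\quad\text{for all }\ell\in\Delta.$$

*Proof.* Let
$$P=\{p\in(M-M)\cup\{te\}:\delta(R+p,\{w\})\ge\varepsilon\},$$
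where $t$ is so large that $te\in P$. Then $P\in\mathcal P$ and $\delta(R+P,\{w\})\ge\varepsilon$.

Take $z\in A\setminus(B+P+K)$. For each $b\in B$ we have $z-b\in(M-M)\setminus P$, so $\xi(r+z-b-w)<\varepsilon$ for some $r\in R$. Choosing $b$ to minimize $\ell$ on $B$ gives the inequality. □

Finally, for $\mu:\Delta\to\mathbb R$ we define the compact convex, possibly empty, set
$$C(\mu)=\{y\in\overline{\operatorname{conv}}(M-M):\ell(y)\ge\mu(\ell)\text{ for all }\ell\in\Delta\}.$$

## 3. Convergence of set-valued maps

We use the following order version of gamma convergence. Notions of this kind are due to Oppezzi and Rossi [15] for vector-valued maps and to Larrouy [13] for set-valued maps.

**Definition 3.1.** For $H_n:S\to\mathcal P$, we write $H_n\xrightarrow{\Gamma_K}F$ if, for every $x\in S$,

(a) some sequence $x_n\to x$ satisfies $\limsup\delta(H_n(x_n),F(x))\le0$;

(b) every sequence $x_n\to x$ satisfies $\limsup\delta(F(x),H_n(x_n))\le0$.

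Both conditions pass to subsequences.

**Remark 3.1.** Suppose that every subsequence of $\{F_n\}$ gamma converges to $F$ in the sense of [12, Definition 4.5]. Then (A) gives $F_n(x_n)\to F(x)$ whenever $x_n\to x$, so $F_n\xrightarrow{\Gamma_K}F$.

The stability theorems of [12] need this subsequence reading. Indeed, on $[-1,1]$ let $f(x)=x^2$, and let $f_n=f$ except that $f_n((-1)^n)=-1$. The definition as printed holds, but the minimizer of $f_n$ is $(-1)^n$.

Since we assume no convergence of $\{F_n\}$, we need a device that records its oscillations. The graphs $\{(x,F_n(x)):x\in S\}$ lie in the compact metric space $S\times\{A\in\mathcal P:A\subseteq M\}$.

**Definition 3.2.** A *cluster graph* is a Hausdorff limit $E$ of a subsequence of the closures of these graphs. We put $E(x)=\{A:(x,A)\in E\}$.

Every subsequence has a further subsequence that defines a cluster graph. Along it, each $(x,A)\in E$ is the limit of some sequence $(x_n,F_n(x_n))$, and all cluster points of sequences of this form belong to $E$. Each $E(x)$ is nonempty and compact, and it has exactly one element if $x$ is isolated. If all $F_n$ have values in $\mathcal D$, then $E\subseteq S\times\mathcal D$.

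**Lemma 3.1.** *Let $E$ be a cluster graph and $G\in C(S,\mathcal P)$, and take upper limits along a subsequence defining $E$.*

(i) *For each $(x,A)\in E$ there is $(u,B)\in E$ with $u\in\operatorname{Ls}\operatorname{Eff}(F_n+G)$ and $B+G(u)\preceq A+G(x)$.*

(ii) *If $x\in\operatorname{Ls}\operatorname{WEff}(F_n+G)$, there is $A\in E(x)$ such that no $(u,B)\in E$ satisfies $B+G(u)\prec A+G(x)$.*

*Proof.* (i) Let $(x_n,F_n(x_n))\to(x,A)$. Choose $u_n\in\operatorname{Eff}(F_n+G)$ dominating $x_n$, and take a cluster point of $(u_n,F_n(u_n))$.

(ii) Along a further subsequence there are $x_n\in\operatorname{WEff}(F_n+G)$ with $(x_n,F_n(x_n))\to(x,A)$ for some $A$. Any $(u,B)\in E$ is a limit of points $(u_n,F_n(u_n))$. Pass to the limit in
$$\delta(F_n(u_n)+G(u_n),F_n(x_n)+G(x_n))\ge0.\qquad\square$$

**Lemma 3.2.** *Suppose that for every cluster graph $E$ there is $C\in\mathcal D$ such that, for every $x\in S$,*
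$$F(x)\preceq A+C\ \text{ for all }A\in E(x),\qquad A+C\preceq F(x)\ \text{ for some }A\in E(x).\tag{3.1}$$
*Then $F_n+C_n\xrightarrow{\Gamma_K}F$ for some $C_n\in\mathcal D$.*

*Proof.* By compactness, there are cluster graphs $E_n$ whose Hausdorff distance from the graph of $F_n$ tends to zero. Let $C_n$ correspond to $E_n$.

If $x_n\to x$, choose $(x_n',A_n)\in E_n$ at distance $o(1)$ from $(x_n,F_n(x_n))$. Then
$$\delta(F(x),F_n(x_n)+C_n)\le\delta(F(x),F(x_n'))+\delta(A_n,F_n(x_n)),$$
which gives (b).

For (a), choose $A_n\in E_n(x)$ with $A_n+C_n\preceq F(x)$. Then choose $(x_n,F_n(x_n))$ at distance $o(1)$ from $(x,A_n)$. We obtain $\delta(F_n(x_n)+C_n,F(x))\le\delta(F_n(x_n),A_n)\to0$. □

**Remark 3.2.** A constant sequence $F_n=H$ has just one cluster graph. It satisfies $H(x)\in E(x)$ and $H(x)\preceq A$ for all $A\in E(x)$. Thus (3.1) becomes $F(x)\sim H(x)+C$.

## 4. External stability

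We first reduce external stability to an inequality involving two feasible points.

**Theorem 4.1.** *The following are equivalent.*

(i) *$\{F_n\}$ is $\mathcal D$-externally stable at $F$.*

(ii) *$\{F_n+G\}$ is externally stable at $F+G$ for all $G$ in a dense subset of $C(S,\mathcal D)$.*

(iii) *For every cluster graph $E$, all $u\ne x$ and all $P,Q\in\mathcal D$,*
$$\max_{A\in E(x)}\ \min_{B\in E(u)}\delta(B+P,A+Q)\le\delta(F(u)+P,F(x)+Q).\tag{E}$$

*Proof.* Clearly (i) implies (ii).

(ii)⇒(iii). Suppose that (E) fails. After adding a multiple of $e$ to $Q$, there is $A\in E(x)$ with
$$\delta(F(u)+P,F(x)+Q)<0<\min_{B\in E(u)}\delta(B+P,A+Q).$$
Use Lemma 2.1 with $N=\{x,u\}$, $G_0(x)=Q$ and $G_0(u)=P$. The function $s\mapsto\delta(F(u)+P,F(s)+G_0(s))$ is at most some $-\eta<0$ on an open neighbourhood $U$ of $x$. The function
$$\psi(s)=\min_{B\in E(s)}\delta(B+G_0(s),A+Q)$$
is lower semicontinuous and positive at $u$.

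Hence, for a large $\lambda$ and every $G$ sufficiently close to $G_\lambda$, two things hold. The set $U$ misses $\operatorname{WEff}(F+G)$, and every $(s,B)\in E$ with $B+G(s)\preceq A+G(x)$ has $s\in U$. By Lemma 3.1(i), $U$ meets $\operatorname{Ls}\operatorname{WEff}(F_n+G)$. So external stability fails on a nonempty open set of maps $G$.

(iii)⇒(i). Let $x\in\operatorname{Ls}\operatorname{WEff}(F_n+G)$. Choose a subsequence along which weak efficient points converge to $x$ and which defines a cluster graph. Lemma 3.1(ii) and (E) give $\delta(F(u)+G(u),F(x)+G(x))\ge0$ for all $u\ne x$. □

**Corollary 4.1.** *If $F_n+c_n\xrightarrow{\Gamma_K}F$ for some $c_n\in Y$, then $\{F_n\}$ is $\mathcal P$-externally stable at $F$.*

*Proof.* Work along a subsequence defining a cluster graph $E$. Let $(x_n,F_n(x_n))\to(x,A)$, and take $u_n\to u$ as in Definition 3.1(a). Then $\delta(F_n(u_n)+P,F_n(x_n)+Q)$ is at most
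$$\delta(F_n(u_n)+c_n,F(u))+\delta(F(u)+P,F(x)+Q)+\delta(F(x),F_n(x_n)+c_n).$$
A cluster point $B$ of $F_n(u_n)$ verifies (E). □

For convex values, external stability has the following description.

**Theorem 4.2.** *Let $F$ and all $F_n$ be convex-valued. Then $\{F_n\}$ is $\mathcal P$-externally stable at $F$ if and only if, for every cluster graph $E$ and every $(x,A)\in E$, there is $C\in\mathcal P_c$ such that*

(i) *$F(x)+C\preceq A$;*

(ii) *for every $u\in S$, some $B\in E(u)$ satisfies $B\sim F(u)+C$.*

*Proof.* Conditions (i) and (ii) give
$$\delta(B+P,A+Q)\le\delta(F(u)+C+P,F(x)+C+Q)\le\delta(F(u)+P,F(x)+Q),$$
so (E) holds.

Conversely, assume (E). By compactness and Zorn's lemma, we may suppose that $A$ is minimal in $E(x)$. Put $\mu=\sigma_A-\sigma_{F(x)}$.

For $u\ne x$, inequality (E) with $P=F(x)$ and $Q=F(u)$ gives $B\in E(u)$ such that
$$B+F(x)\preceq A+F(u).\tag{4.1}$$
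For any such $B$, interchanging $x$ and $u$ gives $A'\in E(x)$ with $A'+F(u)\preceq B+F(x)$. By (2.1), $A'\preceq A$, so $A'\sim A$. Consequently, every $B\in E(u)$ satisfying (4.1) has
$$\sigma_B=\sigma_{F(u)}+\mu.\tag{4.2}$$
It therefore suffices to find $C\in\mathcal P_c$ with $\sigma_C=\mu$. If $\dim Y=1$, then $\Delta$ is a singleton and $C=\{\mu e\}$ works. Otherwise there is $w_0\notin K\cup(-K)$, and $\xi(\pm w_0)>0$.

Fix $u\ne x$ and $B_0\in E(u)$ satisfying (4.1). We claim that, for $P\in\mathcal P$,
$$F(u)+P\preceq F(x)\ \Longrightarrow\ B_0+P\preceq A.\tag{4.3}$$
Put $P'=P\cup(F(x)+tw_0)$ and $Q'=\{0\}\cup(F(u)+tw_0)$. The premise gives $F(u)+P'\preceq F(x)+Q'$. By (E), $A+Q'\subseteq B+P'+K$ for some $B\in E(u)$.

For large $t$, chosen independently of $B\subseteq M$, the set $A$ misses $B+F(x)+tw_0+K$, and the set $A+F(u)+tw_0$ misses $B+P+K$. The inclusion therefore splits into $B+P\preceq A$ and (4.1). By (4.2), $B\sim B_0$, which proves (4.3).

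Let $z\in A$, and take $P$ from Lemma 2.2 with $R=B_0$ and $w=z$. Then $B_0+P\not\preceq A$, so $F(u)+P\not\preceq F(x)$. The lemma gives $a\in F(x)$ with $\mu(\ell)\le\ell(z-a)+\varepsilon$ on $\Delta$. Letting $\varepsilon\to0$, we obtain $A\subseteq F(x)+C(\mu)$. Thus $C(\mu)\neq\emptyset$ and $\sigma_{C(\mu)}\le\mu$. The opposite inequality holds by definition. □

## 5. Internal stability

Internal stability corresponds to the reverse of (E), with finitely many competing points. The use of Fort's theorem below is standard in the study of essential solutions; see [19].

**Theorem 5.1.** *The following are equivalent.*

(i) *$\{F_n\}$ is $\mathcal D$-internally stable at $F$.*

(ii) *$\operatorname{WEff}(F+G)\subseteq\operatorname{Li}\operatorname{Eff}(F_n+G)$ for all $G$ in a residual subset of $C(S,\mathcal D)$.*

(iii) *$\operatorname{Eff}(F+G)\subseteq\operatorname{Li}\operatorname{WEff}(F_n+G)$ for all $G$ in a dense subset of $C(S,\mathcal D)$.*

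(iv) *For every cluster graph $E$, every $x\in S$, every nonempty finite $T\subseteq S\setminus\{x\}$ and all $Q,P_u\in\mathcal D$,*
$$\max_{A\in E(x)}\ \min_{u\in T}\ \min_{B\in E(u)}\delta(B+P_u,A+Q)\ge\min_{u\in T}\delta(F(u)+P_u,F(x)+Q).\tag{I}$$

*Proof.* (i)⇒(ii). Put $W(G)=\operatorname{WEff}(F+G)$. This map has nonempty values, and its graph is closed because $F$ is $K$-lower semicontinuous. Since $S$ is compact, $W$ is upper semicontinuous with compact values. By Fort's theorem [6], such a map from a complete metric space into a metric space is lower semicontinuous on a residual set. Let $G$ belong to this set.

Suppose that $x\in W(G)\setminus\operatorname{Li}\operatorname{Eff}(F_n+G)$. Some open neighbourhood $U$ of $x$ misses $\operatorname{Eff}(F_n+G)$ along a subsequence. By domination and (i), for each $s\in U$ there is $u\notin U$ with $(F+G)(u)\preceq(F+G)(s)$. Hence
$$W\big(G+\varepsilon\operatorname{dist}(\cdot,S\setminus U)e\big)\cap U=\emptyset$$
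for every $\varepsilon>0$. This contradicts lower semicontinuity at $G$.

The implication (ii)⇒(iii) follows from Baire's theorem.

(iii)⇒(iv). If (I) fails, we may shift $Q$ along $e$ so that its left side is negative and its right side is positive. Use Lemma 2.1 with $N=T\cup\{x\}$, $G_0(x)=Q$ and $G_0(u)=P_u$. The upper semicontinuous function
$$s\mapsto\max_{A\in E(s)}\min_{u\in T}\min_{B\in E(u)}\delta(B+P_u,A+G_0(s))$$
is at most some $-\eta<0$ on an open neighbourhood $U$ of $x$. The function $\psi(s)=\delta(F(s)+G_0(s),F(x)+Q)$ is lower semicontinuous and positive on $T$. Thus, for a large $\lambda$ and all $G$ sufficiently close to $G_\lambda$:

1. for each $(s,A)\in E$ with $s\in U$, some $(u,B)\in E$ satisfies $B+G(u)\prec A+G(s)$;
2. $(F+G)(s)\preceq(F+G)(x)$ implies $s\in U$.

By the first property and Lemma 3.1(ii), $U$ misses $\operatorname{Li}\operatorname{WEff}(F_n+G)$. By the second and domination, $U$ meets $\operatorname{Eff}(F+G)$. This contradicts (iii).

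(iv)⇒(i). Let $H=F+G$ and $x\in\operatorname{Eff}(H)$. Refine a given subsequence so that it defines a cluster graph $E$. Let $Z$ be the compact set $\operatorname{Ls}\operatorname{Eff}(F_n+G)$ along this refinement. If $x\in Z$ we are done, so assume $x\notin Z$.

Given $\varepsilon>0$, apply Lemma 3.1(i) to a sufficiently fine finite net of $E(x)$. We get a finite $T\subseteq Z$ for which the left side of (I), with $P_u=G(u)$ and $Q=G(x)$, is at most $\varepsilon$. Hence $\inf_{u\in Z}\delta(H(u),H(x))\le0$. The infimum is attained at some $u$, and efficiency of $x$ gives $H(u)\sim H(x)$. □

**Corollary 5.1.** *If $F_n+C_n\xrightarrow{\Gamma_K}F$ for some $C_n\in\mathcal P$, then $\{F_n\}$ is $\mathcal P$-internally stable at $F$.*

*Proof.* Work along a subsequence defining $E$. Take $x_n\to x$ as in Definition 3.1(a), and let $A$ be a cluster point of $F_n(x_n)$. If $(u_n,F_n(u_n))\to(u,B)$, then $\delta(F(u)+P_u,F(x)+Q)$ is at most
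$$\delta(F(u),F_n(u_n)+C_n)+\delta(F_n(u_n)+P_u,F_n(x_n)+Q)+\delta(F_n(x_n)+C_n,F(x)).$$
It is therefore at most $\delta(B+P_u,A+Q)$, which proves (I). □

For the converse we need two lemmas. Their common idea is that different competing points in (I) can test different properties of the same set $A$.

**Lemma 5.1.** *Let $E$ be a cluster graph and $\Delta_0\subseteq\Delta$. Suppose that for every $x$, every nonempty finite $T\subseteq S\setminus\{x\}$ and all $\ell_u\in\Delta_0$, some $A\in E(x)$ satisfies*
$$(\sigma_{F(u)}-\sigma_B)(\ell_u)\le(\sigma_{F(x)}-\sigma_A)(\ell_u)\quad\text{for all }u\in T,\ B\in E(u).\tag{5.1}$$
*Then there are $m:\Delta_0\to\mathbb R$ and sets $A_x\in E(x)$ such that, on $\Delta_0$,*
$$\sigma_{F(x)}-\sigma_A\le m=\sigma_{F(x)}-\sigma_{A_x}\quad\text{for all }(x,A)\in E.\tag{5.2}$$

*Proof.* Put $m_x(\ell)=\max_{A\in E(x)}(\sigma_{F(x)}-\sigma_A)(\ell)$. Taking $T=\{u\}$ gives $m_u\le m_x$ on $\Delta_0$. By symmetry, $m_x=m$ does not depend on $x$.

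For each $\ell\in\Delta_0$, the sets $A\in E(x)$ attaining $m(\ell)$ form a nonempty closed family. If $S$ is infinite, finitely many functionals can be assigned to distinct points $u\ne x$. Then (5.1) shows that these families have the finite intersection property, and compactness gives $A_x$. If $S$ is finite, $E(x)$ has only one element. □

**Lemma 5.2.** *Let $\{F_n\}$ be $\mathcal P$-internally stable at $F$, and let $E$ be a cluster graph. Then (5.2) holds with $\Delta_0=\Delta$. Moreover, for each $x$ there is $A'_x\in E(x)$ with*
$$F(x)\subseteq A'_x+C(m).\tag{5.3}$$

*Proof.* Fix $x$, a nonempty finite $T\subseteq S\setminus\{x\}$, and points $a_u\in F(x)$ for $u\in T$. Take $P_u$ from Lemma 2.2 with $R=F(u)$ and $w=a_u$, and let $Q=\{0\}$. The right side of (I) is at least $\varepsilon$. Hence some $A_\varepsilon\in E(x)$ satisfies $B+P_u\not\preceq A_\varepsilon$ for all $u\in T$ and $B\in E(u)$.

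Let $A$ be a cluster point of $A_\varepsilon$ as $\varepsilon\to0$. By Lemma 2.2 and compactness, for all $u\in T$ and $B\in E(u)$ there is $z\in A$ with
$$(\sigma_{F(u)}-\sigma_B)(\ell)\le\ell(a_u-z)\quad\text{for all }\ell\in\Delta.\tag{5.4}$$
If $a_u$ minimizes $\ell_u$ on $F(x)$, then (5.4) implies (5.1). So Lemma 5.1 gives (5.2).

Now let the points $a_u$ be arbitrary, and take $B=A_u$ in (5.4). We obtain $a_u\in A+C(m)$ for all $u\in T$. Thus the closed families
$$\{A\in E(x):a\in A+C(m)\},\qquad a\in F(x),$$
are nonempty, and they have the finite intersection property if $S$ is infinite. As in Lemma 5.1, they have a common element $A'_x$. □

**Theorem 5.2.** *Let $F$ be convex-valued. Then $\{F_n\}$ is $\mathcal P$-internally stable at $F$ if and only if $F_n+C_n\xrightarrow{\Gamma_K}F$ for some $C_n\in\mathcal P_c$.*

*Proof.* Sufficiency is Corollary 5.1. For necessity, let $E$ be a cluster graph and take $C=C(m)$ from Lemma 5.2. By (5.3), $C\in\mathcal P_c$ and $A'_x+C\preceq F(x)$. For $A\in E(x)$ we have
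$$\sigma_{A+C}\ge\sigma_A+m\ge\sigma_{F(x)},$$
so $F(x)\preceq A+C$ by (2.1). Thus (3.1) holds, and Lemma 3.2 applies. □

For vector-valued functions, vector-valued perturbations suffice.

**Theorem 5.3.** *Let $F=f$ and $F_n=f_n$ be single-valued. Then $\{f_n\}$ is $\mathcal P_1$-internally stable at $f$ if and only if $f_n+c_n\xrightarrow{\Gamma_K}f$ for some $c_n\in Y$. In this case $\{f_n\}$ is $\mathcal P$-externally stable at $f$.*

*Proof.* By Corollaries 4.1 and 5.1, only necessity remains. The closed linear span $Y_0$ of $M\cup\{e\}$ is separable. By Mazur's theorem [17, Theorem 1.20], a continuous convex function on a separable Banach space is Gâteaux differentiable on a dense set.

At each point $w$ of differentiability of $\xi|_{Y_0}$, choose $\ell^w\in\Delta$ with $\ell^w(w)=\xi(w)$. Its restriction to $Y_0$ is a subgradient, hence the derivative, so
$$\lim_{t\to\infty}\big(\xi(y+tw)-t\xi(w)\big)=\ell^w(y)\quad\text{for }y\in Y_0.\tag{5.5}$$
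Let $\Delta_0$ consist of these functionals. By density, $\xi=\sup_{\ell\in\Delta_0}\ell$ on $Y_0$.

Let $E$ be a cluster graph and $\ell_u=\ell^{w_u}$ for $u\in T$. In (I) take
$$Q=\{0\},\qquad P_u=\{f(x)-f(u)+t(w_u-\xi(w_u)e)\},\quad t>0.$$
The right side is zero. Hence some $a_t\in E(x)$ satisfies
$$\xi(b-f(u)+f(x)-a_t+tw_u)-t\xi(w_u)\ge0\quad\text{for all }u\in T,\ b\in E(u).$$
Since $\xi$ is Lipschitz, (5.5) shows that a cluster point of $a_t$ as $t\to\infty$ satisfies (5.1).

Let $A_x=\{a_x\}$ be given by Lemma 5.1. Then (5.2) gives $\xi(a_x-a)\le0$ for all $a\in E(x)$. Since $\Delta_0$ separates the points of $Y_0$, the vector $c=f(x)-a_x$ does not depend on $x$. Thus (3.1) holds with $C=\{c\}$, and Lemma 3.2 applies. □

In [10, 12, 13, 15], convergence of the objectives is a hypothesis. In Theorems 5.2 and 5.3 it follows, after normalization, from the lower convergence of solution sets alone.

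## 6. Relation between external and internal stability

We first characterize the two properties together. No convexity is needed.

**Theorem 6.1.** *The following are equivalent.*

(i) *$\{F_n\}$ is both $\mathcal P$-externally and $\mathcal P$-internally stable at $F$.*

(ii) *$\operatorname{WEff}(F_n+G)\to\operatorname{WEff}(F+G)$ in the Painlevé–Kuratowski sense for all $G$ in a dense subset of $C(S,\mathcal P)$.*

(iii) *Every cluster graph satisfies (3.1) with a singleton $C$.*

(iv) *$F_n+c_n\xrightarrow{\Gamma_K}F$ for some $c_n\in Y$.*

*Proof.* Theorems 4.1 and 5.1 give (i)⇔(ii). Lemma 3.2 gives (iii)⇒(iv), and Corollaries 4.1 and 5.1 give (iv)⇒(i).

Assume (i). Let $E$ be a cluster graph, and take $m$ and $A'_x$ from Lemma 5.2. We claim that for every $(x,A)\in E$ and $z\in A$ there is $a'\in F(x)$ with
$$\ell(a'-z)\le m(\ell)\quad\text{for all }\ell\in\Delta.\tag{6.1}$$
Choose $u\ne x$ and let $R=\bigcup_{B\in E(u)}B$. This set is compact, and $\sigma_{F(u)}-\sigma_R=m$ by (5.2). Take $P$ from Lemma 2.2 for this $R$ and $w=z$. Then $\delta(B+P,A)\ge\varepsilon$ for all $B\in E(u)$, so (E) gives $F(u)+P\not\preceq F(x)$. The lemma yields $a'\in F(x)$ with $-m(\ell)\le\ell(z-a')+\varepsilon$ on $\Delta$. Letting $\varepsilon\to0$ proves the claim.

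Fix $x$, and let $a$ be a $K$-minimal point of the compact set $F(x)$. By (5.3), $a=z+c$ with $z\in A'_x$ and $c\in C(m)$. The claim gives $a'\in F(x)$ with
$$\ell(a'-z)\le m(\ell)\le\ell(a-z)\quad\text{for all }\ell\in\Delta.$$
Thus $a-a'\in K$. Minimality forces $a'=a$, and hence $m(\ell)=\ell(c)$ on $\Delta$.

Now (6.1) says that $F(s)\preceq A+c$ for all $(s,A)\in E$. Also $C(m)\subseteq c+K$, so (5.3) gives $A'_s+c\preceq F(s)$ for all $s$. This proves (iii). □

**Definition 6.1.** Let $F$ be convex-valued. A set $C\in\mathcal P_c$ is a *common summand* of $F$ if for each $x$ there is $H(x)\in\mathcal P_c$ with $F(x)\sim H(x)+C$. It is *trivial* if $C\sim\{c\}$ for some $c\in Y$. We call $F$ *irreducible* if all its common summands are trivial.

This is the classical notion of a Minkowski summand [18], taken modulo $K$. The following theorem answers the question in the title.

**Theorem 6.2.** *Let $F$ be convex-valued. The following are equivalent.*

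(i) *Every sequence $\{F_n\}$ that satisfies* (A), *for some compact $M$, and is $\mathcal P$-internally stable at $F$ is also $\mathcal P$-externally stable at $F$.*

(ii) *$F$ is irreducible.*

*Proof.* Assume (ii), and let $E$ be a cluster graph of a $\mathcal P$-internally stable sequence. The proof of Theorem 5.2 gives $C\in\mathcal P_c$ satisfying (3.1), with $F(x)\sim A'_x+C$. By (2.1), $F(x)\sim\overline{\operatorname{conv}}A'_x+C$. Hence $C$ is a common summand, so $C\sim\{c\}$ for some $c$. Theorem 6.1 gives external stability.

Conversely, let $F(x)\sim H(x)+C$ for all $x$, with $C$ nontrivial. Define
$$H'(x)=(H(x)+K)\cap\overline{\operatorname{conv}}(M-C).$$
Then $F(x)\subseteq H'(x)+C\subseteq F(x)+K$. So $H'(x)\in\mathcal P_c$ and $F(x)\sim H'(x)+C$. By (2.1), $\delta(H'(x),H'(s))=\delta(F(x),F(s))$. Therefore the constant sequence $F_n=H'$ satisfies (A), with a larger $M$.

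Since $F_n+C\xrightarrow{\Gamma_K}F$, this sequence is $\mathcal P$-internally stable. If it were also $\mathcal P$-externally stable, Theorem 6.1 and Remark 3.2 would give $F(x)\sim H'(x)+c$ for some $c$. Then $\sigma_C=\sigma_{\{c\}}$ on $\Delta$, and $C$ would be trivial. □

**Remark 6.1.** A convex-valued map is irreducible as soon as one of its values is a singleton $\{y\}$. Indeed, if $\{y\}\sim H+C$, pointedness gives $y=h+c$ with $h\in H$ and $c\in C$. Then $h+C\subseteq y+K$, so $C\sim\{c\}$.

When all objectives are convex-valued, the obstruction in Theorem 6.2 can be detected only by nonconvex perturbations.

**Theorem 6.3.** *If $F$ and all $F_n$ are convex-valued and $\{F_n\}$ is $\mathcal P_c$-internally stable at $F$, then $\{F_n\}$ is $\mathcal P_c$-externally stable at $F$.*

*Proof.* Let $E$ be a cluster graph, and take $x$, $T$ and $\ell_u\in\Delta$ as in Lemma 5.1. Put
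$$\omega_u(\ell)=\max_{y\in M}|\ell(y)-\ell_u(y)|,\qquad N_u=\overline{\operatorname{conv}}\{\pm4(y-\ell_u(y)e):y\in M\}.$$
On $\Delta$ we have $\sigma_{N_u}=-4\omega_u$. Also $|\sigma_A(\ell)-\sigma_A(\ell_u)|\le\omega_u(\ell)$ for every $A\subseteq M$ in $\mathcal P$. Take
$$Q=\sum_{v\in T}F(v),\qquad P_u=N_u+F(x)+\sum_{v\in T\setminus\{u\}}F(v).$$
By (2.1), the right side of (I) is zero, while
$$\delta(B+P_u,A+Q)=\sup_\Delta\big(\sigma_B-\sigma_{F(u)}+\sigma_{F(x)}-\sigma_A-4\omega_u\big).$$
This supremum is attained at $\ell_u$. So (I) gives (5.1), and (5.2) holds on $\Delta$.

It follows that $\sigma_{A_u}-\sigma_A\le\sigma_{F(u)}-\sigma_{F(x)}$ for all $A\in E(x)$. By (2.1), the choice $B=A_u$ verifies (E) for all $P,Q\in\mathcal P_c$. □

Under compact-valued perturbations, the reverse implication fails at every limit map.

**Corollary 6.1.** *If $\dim Y\ge2$, then for every $F$ as in* (A) *there is a sequence satisfying* (A) *that is $\mathcal P$-externally but not $\mathcal P$-internally stable at $F$.*

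*Proof.* Let $C$ be the segment $[0,w_0]$, where $w_0\notin K\cup(-K)$, and put $F_n=F+C$. By Remark 3.2, the choice $B=F(u)+C$ verifies (E). If internal stability also held, Theorem 6.1 would give $F(x)\sim F(x)+C+c$, and hence $C\sim\{-c\}$ by (2.1). This is impossible, because distinct points of $C$ are incomparable. □

In the remaining examples, $Y=\mathbb R^2$, $K=\mathbb R^2_+$ and $e=(1,1)$. The first shows that the reverse implication also fails in the settings of Theorems 5.3 and 6.3.

**Example 6.1.** Let $S=[0,1]$, $f=0$ and $f_n(x)=(\sin nx,-\sin nx)$. The only cluster graph is given by $E(x)=\{(t,-t):|t|\le1\}$. The choice $B=A$ verifies (E), so $\{f_n\}$ is $\mathcal P$-externally stable at $f$.

Let $G(x)=(2x-x^2,-x^2)$. The values of $f+G$ are pairwise incomparable, so every point is efficient. The limiting values of $f_n+G$ at $x$ are
$$(x+t)(1,-1)+(x-x^2)e,\qquad|t|\le1.$$
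For $0<x<1$, each of them is strictly dominated by a limiting value at $0$ or at $1$. Lemma 3.1(ii) gives $\operatorname{Ls}\operatorname{WEff}(f_n+G)\subseteq\{0,1\}$. Hence $\mathcal P_1$-internal stability fails.

The next example shows that the common compact set in (A) cannot be omitted from Theorems 5.3, 6.2 and 6.3.

**Example 6.2.** Let $S=[0,1]$, $f=0$ and $f_n(x)=(nx,-nx)$. For fixed $G\in C(S,\mathcal P)$, the relation $f_n(u)+G(u)\preceq f_n(x)+G(x)$ forces $|u-x|=O(1/n)$. By domination, $\operatorname{Eff}(f_n+G)\to S$, so internal stability holds for every $G$. External stability fails for $G(x)=xe$.

The last example shows that, without convexity of $F$, the absence of common summands is not enough.

**Example 6.3.** Let $S=\{0\}\cup\{1/k:k\in\mathbb N\}$, $w=(1,-2)$ and $w'=(2,-1)$. With brackets denoting segments, put
$$F(0)=\{\pm w,\pm w'\},\qquad F(1/k)=\begin{cases}[-w,w]+5e,&k\text{ odd},\\ [-w',w']+5e,&k\text{ even}.\end{cases}$$
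Let $F_n=F$, except that $F_n(1/n)=\{0\}$. Assumption (A) holds because $F(0)\preceq F(1/k)$ for all $k$.

Write $\Delta=\{(p,1-p):0\le p\le1\}$. If $C$ is a summand of both $F(1)$ and $F(1/2)$, concavity makes $\sigma_C$ affine for $p\in[0,2/3]$ and for $p\in[1/3,1]$. Hence $\sigma_C$ is affine on $\Delta$, and $C$ is trivial.

The only cluster graph is given by
$$E(1/k)=\{F(1/k)\},\qquad E(0)=\{F(0),F(1),F(1/2),\{0\}\}.$$
We verify (I) with $A=F(x)$ by showing that $\delta(F(u)+P,F(x)+Q)\le\delta(B+P,F(x)+Q)$ for $u\neq x$ and $B\in E(u)$. This is clear when $F(u)\preceq B$. In the remaining case, $u=0$, $B=\{0\}$ and $x\ne0$. Then $F(x)\subseteq F(0)+F(x)$, so
$$\delta(F(0)+P,F(x)+Q)\le\delta(F(0)+P,F(0)+F(x)+Q)\le\delta(P,F(x)+Q).$$
Thus $\{F_n\}$ is $\mathcal P$-internally stable at $F$.

If it were also $\mathcal P$-externally stable, (3.1) would hold with some $C=\{c\}$. The point $x=1$ forces $c=0$. The point $x=0$ then gives $F(0)\preceq\{0\}$, which is false.

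## 7. Conclusion

Under assumption (A), external and internal stability in the decision space are closely linked once they are required to persist under continuous perturbations. Internal stability implies external stability within the class of vector problems and within the class of convex-valued problems. For compact-valued perturbations and a convex-valued limit map, the only obstruction is a common Minkowski summand. For arbitrary compact values and compact-valued perturbations, the two properties together characterize $\Gamma_K$-convergence up to translations.

We have not characterized the nonconvex-valued limit maps at which internal stability implies external stability. Example 6.3 shows that such a characterization must involve more than common summands. It would also be of interest to allow the feasible set and the ordering cone to vary.

## References

[1] Anh, L. Q., Duy, T. Q., Hien, D. V., Kuroiwa, D. and Petrot, N., *Convergence of solutions to set optimization problems with the set less order relation*, J. Optim. Theory Appl., **185** (2020), 416–432

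[2] Ansari, Q. H., Hussain, N. and Sharma, P. K., *Convergence of the solution sets for set optimization problems*, J. Nonlinear Var. Anal., **6** (2022), 165–183

[3] Attouch, H., *Variational Convergence for Functions and Operators*, Boston, Pitman, 1984

[4] Beer, G., Rockafellar, R. T. and Wets, R. J.-B., *A characterization of epi-convergence in terms of convergence of level sets*, Proc. Amer. Math. Soc., **116** (1992), 753–761

[5] Dal Maso, G., *An Introduction to Γ-Convergence*, Boston, Birkhäuser, 1993

[6] Fort, M. K., Jr., *Points of continuity of semi-continuous functions*, Publ. Math. Debrecen, **2** (1951), 100–102

[7] Gutiérrez, C., Miglierina, E., Molho, E. and Novo, V., *Convergence of solutions of a set optimization problem in the image space*, J. Optim. Theory Appl., **170** (2016), 358–371

[8] Hernández, E. and Rodríguez-Marín, L., *Nonconvex scalarization in set optimization with set-valued maps*, J. Math. Anal. Appl., **325** (2007), 1–18

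[9] Hernández, E. and Rodríguez-Marín, L., *Existence theorems for set optimization problems*, Nonlinear Anal., **67** (2007), 1726–1736

[10] Huang, X. X., *Stability in vector-valued and set-valued optimization*, Math. Methods Oper. Res., **52** (2000), 185–193

[11] Karuna and Lalitha, C. S., *External and internal stability in set optimization*, Optimization, **68** (2019), 833–852

[12] Karuna and Lalitha, C. S., *External and internal stability in set optimization using gamma convergence*, Carpathian J. Math., **35** (2019), 393–406

[13] Larrouy, J., *Stability analysis for set-valued optimization in Geoffroy spaces*, arXiv:2503.03405 (2025)

[14] Matheron, G., *Random Sets and Integral Geometry*, New York, Wiley, 1975

[15] Oppezzi, P. and Rossi, A. M., *A convergence for infinite dimensional vector valued functions*, J. Global Optim., **42** (2008), 577–586

[16] Peng, Z.-Y., Shao, C.-Y., Zeng, Y. and Xiao, Y.-B., *Painlevé–Kuratowski stability of approximate solution sets for perturbed set optimization problems under general ordering sets by recession cone*, Taiwanese J. Math., **28** (2024), 611–636

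[17] Phelps, R. R., *Convex Functions, Monotone Operators and Differentiability*, 2nd ed., Berlin, Springer, 1993

[18] Schneider, R., *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed., Cambridge University Press, 2014

[19] Xiang, S. and Zhou, Y., *On essential sets and essential components of efficient solutions for vector optimization problems*, J. Math. Anal. Appl., **315** (2006), 317–326
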